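# THE FOURTH EXCEPTION: A SHARP QUOTA FOR ALMOST-SAFE CONSENSUS AMONG MANY SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $M$ sources report labels from a hierarchy and up to $f<M/3$ of them are corrupted. The finest rule that always respects the honest majority demands more than $(M+f)/2$ reports, and seeing other examples cannot lower this quota. We determine how far the quota falls if, for each persistent corrupted set, the rule may make $k$ exceptions in the whole stream. The answer $q_k$ solves an equation for a trimmed binomial mean. Fix $k$, the tree depth and $\gamma>0$. A deterministic online rule stays within $k$ exceptions on every stream. If the honest reports are exchangeable given their past, then with high probability it also resolves every subtree with at least $q_k+\gamma M$ honest reports, for a number of examples exponential in $M$. Conversely, whatever the honest reports are, a simple attack lets any rule with $k$ exceptions resolve subtrees with at most $q_k-\gamma M$ honest reports only a constant number of times. When all $f$ sources attack, $q_k=(M+f)/2$ for $k\le3$. The fourth exception lowers the quota by a constant fraction of $M$ when $M/20\le f\le M/5$, and $q_k$ tends to $M/2+f^2/(2(M-2f))$ at rate $k^{-1/2}$.

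## 1 INTRODUCTION

A pool of annotators or models usually labels a long stream, and a compromised member stays compromised. When the labels form a taxonomy, the aggregator can protect itself by answering with a subtree. Anonymous (2026) identifies the most specific answer that never goes beyond the honest majority: the rule $Q_f$, which outputs the smallest subtree with more than $(M+f)/2$ reports. Proposition 7 of that paper extends this optimality to rules that see the entire stream.

That argument treats one example at a time. For each output finer than $Q_f$, it exhibits a corrupted set that refutes the output. Different outputs may need different sets, however, and only one set is actually corrupted. How much specificity is gained if each possible corrupted set may refute $k$ outputs in total?

We call such a rule *$(f,k)$-safe*. It errs on at most $k$ more examples than the honest majority, however long the stream is. For label reports and $f<M/3$, we find its best quota up to an arbitrarily small fraction of $M$. Our contributions:

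- **A rule with quota $q_k$** (Theorem 1). The rule is deterministic, online and polynomial-time for fixed $k$, and it uses no true labels. Its safety needs no statistical assumption. If the honest reports are exchangeable given their past, it attains the quota $q_k+\gamma M$ with high probability on exponentially long streams, against an adversary who knows the whole stream.
- **A matching lower bound on every stream** (Theorem 2). Under a simple attack, no $(f,k)$-safe rule goes below $q_k-\gamma M$ more than a number of times depending only on $k$ and $\gamma$. This covers offline and set-valued rules and arbitrary honest reports.
- **The value of each exception** (Theorem 3, Proposition 1). When all $f$ sources attack, three exceptions leave the quota unchanged and the fourth can lower it. As $k$ grows, the margin required over $M/2$ falls from $f/2$ to $f^2/(2(M-2f))$, and no further.

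## 2 RELATED WORK

**Consensus with a persistent corrupted set.** The closest work is Anonymous (2026), whose model and attack we use and which settles $k=0$. Dubey et al. (2026) exploit a fixed honest set in conformal prediction and obtain a smallest rule that always contains the honest answer, again without exceptions. The quota $(M+f)/2$ comes from Byzantine quorum systems (Malkhi & Reiter, 1998). Probabilistic quorums (Malkhi et al., 2001) relax consistency by sampling servers, whereas our bound on exceptions is deterministic.

**Collective certificates.** Schuchardt et al. (2021) observe that a single perturbation cannot attack all predictions optimally. Chen et al. (2022) compute, by integer programming, how many bagging predictions one poisoning attack can change. These methods certify given predictions. We choose the outputs online and determine the best quota compatible with a prescribed count.

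**List decoding.** The sets of sources supporting our outputs form a list-decodable code, with the corrupted set as the received word. Thresholds between exponential and bounded code size go back to Blinovsky (1986). Zhang et al. (2020) characterize them for general adversarial channels, using Ramsey theory for the converse. Our Lemma 3 is a bound of this type, proved directly by an energy increment in the style of Frieze & Kannan (1999). The polynomial $p-p^{k+1}$ behind Theorem 3(ii) also governs the Z-channel (Polyanskii & Zhang, 2021). In those works the codewords are designed. Our rule can only accept or reject the words it is shown, and it must remain able to accept new ones after an adversarial history.

**Online learning.** Our potential is the binomial potential of boosting by majority (Freund, 1995) and drifting games (Schapire, 2001). We apply it to all small sets of past outputs at once, with a correction for the unknown corrupted sources. Sayedi et al. (2010) trade a few mistakes for fewer abstentions, in a model with label feedback.

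## 3 SETTING

**Balls and majorities.** We assume the following throughout.

**(A1)** The labels are the leaves of a rooted tree of depth $L$ whose root has at least two children. A *ball* is the set of labels below a node, so balls that intersect are nested.

**(A2)** On example $t$, each of $M$ sources reports one label, giving a *profile* $s_t$. We write $n_s(B)$ for the number of reports of $s$ in $B$. The *support* of $B$ is the vector in $\{0,1\}^M$ marking the sources that report in $B$.

**(A3)** The same unknown set $D$ is corrupted on every example, and its reports are arbitrary. The integers $f\ge1$ and $g$ satisfy $|D|\le g\le f<M/3$.

For a list $h$ of reports, $C(h)$ is the smallest ball with a strict majority of $h$. A ball contains $C(h)$ exactly when it has such a majority. The rule $Q_f(s)$ outputs the smallest ball with $n_s(B)>(M+f)/2$. By Theorem 1 of Anonymous (2026), $Q_f(s)$ contains $C(s|_{[M]\setminus Z})$ for every $|Z|\le f$, and equals it for some such $Z$.

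**Definition 1 ($(f,k)$-safety).** A rule maps a stream $s_1,\dots,s_T$ to sets of labels $A_1,\dots,A_T$. Example $t$ is an *exception for $Z$* if $A_t\not\supseteq C(s_t|_{[M]\setminus Z})$. The rule is *$(f,k)$-safe* if, on every stream, every set $Z$ of at most $f$ sources has at most $k$ exceptions.

**Specificity and the parking attack.** A rule *resolves* a ball $B$ on example $t$ if $A_t\subseteq B$. Safety is always required against $f$ sources, while specificity is measured when at most $g$ actually attack. The main case is $g=f$, and $g=0$ describes clean streams.

In the *parking attack*, $g$ corrupted sources report, on each example, a label in a top-level ball with the fewest honest reports. Under this attack, $Q_f$ resolves exactly the balls with more than $(M+f)/2$ honest reports.

## 4 THE QUOTA AND WHAT EXCEPTIONS BUY

We define the quota, attain it, show that it cannot be lowered, and describe its dependence on $k$. Complete proofs are in Appendix A.

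Put $N=M-g$ and $K=k+1$. For $0\le q\le N$ and $X\sim\mathrm{Bin}(K,q/N)$, define

$$W_k(q)=\frac1K\max_{\ell\in\{0,\dots,K\}}\big\{N\,\mathbb E\min(X,\ell)-f\ell\big\}.\tag{1}$$

To interpret (1), let each of $N$ sources support each of $K$ outputs independently with probability $q/N$, and delete the $f$ most supportive sources. In a large pool, about $W_k(q)$ supporters per output remain. A majority of the undeleted sources needs more than $(M-f)/2$. Also put

$$q_\infty=\frac{(M-f)N}{2(N-f)}=\frac M2+\frac{fg}{2(M-f-g)}.$$

**Lemma 1 (The quota).** *The equation $W_k(q)=(M-f)/2$ has a unique solution $q_k$, and $q_\infty\le q_k\le q_0=(M+f)/2$. The difference $W_k(q)-(M-f)/2$ has the sign of $q-q_k$ and absolute value at least $|q-q_k|/2$.*

**The ledger rule.** Fix $\gamma>0$ with $q=q_k+\gamma M\le N$. Let $p=q/N$, let $\ell$ attain the maximum in (1), and let $\Delta=W_k(q)-(M-f)/2$. For $0\le j\le K$, set

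$$\Phi_j(c)=\mathbb E\min\big(c+\mathrm{Bin}(K-j,p),\,\ell\big).$$

A list $J$ of $j$ support vectors with sum $(c_1,\dots,c_M)$ has *score*

$$S(J)=\sum_{m=1}^M\Phi_j(c_m)-N\Phi_0(0)-g\Phi_j(0)+j\Delta.\tag{2}$$

In particular $S(\emptyset)=0$. We write $J+x$ for $J$ with the vector $x$ appended. The rule maintains an initially empty list of support vectors, the *ledger*. On example $t$:

1. Call a ball $B$ with support $x$ *admissible* if $n_{s_t}(B)>M/2$ and either $B\supseteq Q_f(s_t)$, or $S(J+x)>0$ for every choice $J$ of at most $k$ ledger entries.
2. Output the smallest admissible ball.
3. If this ball does not contain $Q_f(s_t)$, append its support to the ledger.

The admissible balls form a chain that includes $Q_f(s_t)$, so the output is never coarser than $Q_f$. For $k=0$ the rule is $Q_f$. Once $\Phi$ is tabulated, example $t$ takes $O(LMKt^k)$ arithmetic operations.

**Theorem 1 (Attaining the quota).** *Under (A1) to (A3):*

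*(i) The ledger rule is $(f,k)$-safe.*

*(ii) Fix arbitrary honest reports on examples $1,\dots,t-1$, and let those on example $t$ be exchangeable among the honest sources. With probability at least $1-(5Lt)^ke^{-\gamma^2M/2}$, the rule resolves on example $t$ every ball with at least $q_k+\gamma M$ honest reports, simultaneously for all choices of the corrupted reports on examples $1,\dots,t$.*

*Proof sketch.* A positive score on $K$ entries means that they retain a majority on average after any $f$ deletions, so they cannot all be exceptions. A fresh, well-supported ball raises each score by at least $\Delta$ in expectation. The term $g\Phi_j(0)$ pays for the support that corrupted sources can withhold. □

Suppose the honest reports on each example are exchangeable given the earlier honest reports. This holds, for instance, if examples are independent and honest sources are i.i.d. given the example. A union bound then covers all of the first $e^{\gamma^2M/(4K)}/(5L)$ examples, with probability at least $1-e^{-\gamma^2M/4}$.

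**Theorem 2 (No smaller quota, on any stream).** *Under (A1) to (A3), let $0<\gamma\le1$ and $R=2^{\lceil1024K^4/\gamma^2\rceil+2K}$. Take any sequence of honest reports, of any length, and apply the parking attack. Every $(f,k)$-safe rule resolves a ball with at most $q_k-\gamma M$ honest reports on fewer than $R+k$ examples. The rule may output arbitrary sets and see the whole stream.*

*Proof sketch.* Any $R$ supports contain a sublist that behaves like independent draws with source-dependent probabilities. By concavity, equal probabilities resist deletion best, and they give (1). Below $q_k$, one set of $f$ sources therefore refutes $K$ outputs at once. □

As the honest support crosses $q_k$, the number of examples that can be resolved thus jumps from a constant to an exponential in $M$.

**Theorem 3 (The value of each exception).** *Under (A3), $q_k$ is nonincreasing in $k$, and:*

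*(i)* A plateau: *$q_k=(M+f)/2$ if and only if $N\big(\frac{M+f}{2N}\big)^{k+1}\ge f$.*

*(ii)* The fourth exception: *if $g=f$, then $q_0=q_1=q_2=q_3$ for every $f<M/3$, whereas $q_4<q_0$ for $M/20\le f\le M/5$.*

*(iii)* The limit: *$0\le q_k-q_\infty\le\sqrt{fN/(2K)}$. If $\varphi$ is the standard normal density and $z$ is its upper $f/N$-quantile, then*

$$\lim_{k\to\infty}\sqrt k\,(q_k-q_\infty)=\frac{\sqrt{q_\infty(N-q_\infty)}}{1-f/N}\,\varphi(z).$$

The ratio $q_k/M$ depends only on $k$, $f/M$ and $g/M$. At fixed ratios, every strict decrease is therefore linear in $M$.

Table 1: The quota $q_k/M$ at $f=M/5$, from (1), to three decimals.

| | $k\le2$ | $k=3$ | $k=4$ | $k=9$ | $k\to\infty$ |
|---|---|---|---|---|---|
| full attack, $g=f$ | 0.600 | 0.600 | 0.597 | 0.578 | 0.533 |
| clean stream, $g=0$ | 0.600 | 0.578 | 0.572 | 0.553 | 0.500 |

**Proposition 1 (What exceptions cannot buy).** *Under (A1) to (A3), consider any $(f,k)$-safe rule and any $\gamma>0$.*

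*(i) Under the parking attack, it resolves a ball with at most $q_\infty-\gamma M$ honest reports on at most $k+k/(1-e^{-\gamma^2M})$ examples.*

*(ii) On any stream, its output fails to contain $Q_f(s_t)$ on at most $k\sum_{j\le f}\binom Mj$ examples, and on at most $k$ copies of any one profile.*

By (i), the floor $q_\infty$ remains even when $k$ is a small constant fraction of the stream length. By (ii), any rule that beats $Q_f$ with fixed $k$ needs variation in the reports, and can do so at most exponentially often.

## 5 DISCUSSION AND LIMITATIONS

**Error against the truth.** Outside its exceptions, a safe output is wrong only when the honest-majority ball is wrong. Anonymous (2026, Theorem 3(ii) and Corollary 2) bounds that ball's risk from i.i.d. held-out data, for each persistent set of $f$ sources. On $T$ examples from the same distribution, that bound plus $k/T$ covers the expected error rate of the ledger rule.

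**The one-third barrier.** For $g=f$, both $q_0/M$ and $q_\infty/M$ approach the whole honest share $2/3$ as $f/M\to1/3$. Exceptions help with moderate majorities, and the gain disappears at the barrier.

**Limitations.** The results concern large pools. Their constants say nothing useful at $M=10$, and we report no experiments. We have not optimized $R$, and the running time is exponential in $k$. The specificity guarantee does not cover honest sources of unequal accuracy, although safety and the lower bound do. The rule is tuned to a bound $g$, and we do not know whether one rule attains $q_k$ for all $g$ at once.

## 6 CONCLUSION

For label reports and $f<M/3$ attacking sources, the quota $(M+f)/2$ stays asymptotically optimal when three exceptions are allowed. With four or more it can be beaten on exchangeable honest reports. The trimmed binomial equation (1) gives the attainable quota, and no stream permits a lower one, by a fixed fraction of $M$, on more than boundedly many examples.

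## REFERENCES

Anonymous. Disagreement has a depth: Fail-safe consensus over label hierarchies. Under review at ICLR 2027, 2026.

V. M. Blinovsky. Bounds for codes in the case of list decoding of finite volume. *Problems of Information Transmission*, 22(1), 1986.

R. Chen, Z. Li, J. Li, C. Wu, and J. Yan. On collective robustness of bagging against data poisoning. In *ICML*, 2022.

P. Dubey, A. Guha, and X. Huo. Byzantine-robust federated RAG via aligned calibration and fixed-membership conformal prediction. arXiv:2609.33037, 2026.

Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2), 1995.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2), 1999.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.

D. Malkhi and M. Reiter. Byzantine quorum systems. *Distributed Computing*, 11(4), 1998.

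D. Malkhi, M. Reiter, A. Wool, and R. Wright. Probabilistic quorum systems. *Information and Computation*, 170, 2001.

N. Polyanskii and Y. Zhang. Codes for the Z-channel. arXiv:2105.01427, 2021.

A. Sayedi, M. Zadimoghaddam, and A. Blum. Trading off mistakes and don't-know predictions. In *NeurIPS*, 2010.

R. E. Schapire. Drifting games. *Machine Learning*, 43(3), 2001.

J. Schuchardt, A. Bojchevski, J. Gasteiger, and S. Günnemann. Collective robustness certificates: Exploiting interdependence in graph neural networks. In *ICLR*, 2021.

Y. Zhang, A. J. Budkuley, and S. Jaggi. Generalized list decoding. In *ITCS*, 2020. arXiv:1909.04264.

## A PROOFS

We use Hoeffding's inequality (Hoeffding, 1963, Theorems 2 and 4) in the following form. If $Y$ is the sum of $r$ numbers sampled without replacement from a fixed list in $[0,1]$, then $\Pr[Y\le\mathbb EY-u]\le e^{-2u^2/r}$ for $u>0$. Note that (A3) gives $N>(M+f)/2$ and $f/N<1/2$.

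**Proof of Lemma 1.** Write $G_\ell(q)=N\mathbb E\min(X,\ell)-f\ell$. The increments $G_{\ell+1}-G_\ell=N\Pr[X>\ell]-f$ are nonincreasing in $\ell$. Hence $\ell$ is a maximizer exactly when

$$N\Pr[X>\ell]\le f\le N\Pr[X\ge\ell].\tag{3}$$

Differentiating the binomial law gives

$$\frac{d}{dp}\,\mathbb E\min(\mathrm{Bin}(K,p),\ell)=K\Pr[\mathrm{Bin}(K-1,p)<\ell].\tag{4}$$

At a maximizer, therefore,

$$qG_\ell'(q)=N\mathbb E[X\mathbf 1_{X\le\ell}]=G_\ell(q)+\ell\big(f-N\Pr[X>\ell]\big)\ge G_\ell(q).$$

Since $W_k$ is continuous and piecewise polynomial, $W_k(q)/q$ is nondecreasing on $(0,N]$.

Taking $\ell=K$ gives $W_k(q)\ge q-f$. Using $\ell\ge\mathbb E\min(X,\ell)$ gives $W_k(q)\le q(1-f/N)$. So a solution exists, and every solution lies in $[q_\infty,(M+f)/2]$. At a solution $q_k$,

$$W_k(q_k)/q_k\ge(M-f)/(M+f)>1/2.$$

Monotonicity of $W_k(q)/q$ now gives the last claim, and with it uniqueness. Finally, $W_0(q)=\max(0,q-f)$ gives $q_0=(M+f)/2$. □

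**Proof of Theorem 1.** Every nonempty choice of at most $K$ ledger entries has positive score, because this was tested when its last entry was appended. Lemma 1 gives $\Delta\ge\gamma M/2$. Also $K(M-f)/2<G_\ell(q)\le(N-f)\ell$, so $\ell>K/2$.

(i) Suppose a set $Z$ with $|Z|\le f$ has $K$ exceptions. An output containing $Q_f$ is never an exception, so the $K$ supports are all in the ledger. Let $c$ be their sum. Since $\Phi_K(\cdot)=\min(\cdot,\ell)$ and $N\Phi_0(0)-K\Delta=f\ell+K(M-f)/2$, their positive score says that

$$\sum_m\min(c_m,\ell)>f\ell+\frac{K(M-f)}2.$$

Consequently

$$\sum_{m\notin Z}c_m>(f-|Z|)\ell+\frac{K(M-f)}2\ge\frac{K(M-|Z|)}2.$$

One of the $K$ outputs thus has a strict majority of the reports outside $Z$. It is not an exception, which is a contradiction.

(ii) Condition on the multiset of honest reports on example $t$. Their assignment to the honest sources is then uniform. Since $q>q_\infty\ge M/2$, the balls with at least $q$ honest reports form a chain, determined by the multiset. Let $B$ be the smallest, and let $x$ be its support. We have $n_{s_t}(B)>M/2$, and it suffices to show that $B$ is admissible.

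Consider a choice $J$ of $j\le k$ ledger entries, with sum $c$. For integers $v\ge0$, put

$$a(v)=\Phi_{j+1}(v+1)-\Phi_{j+1}(v)=\Pr[v+\mathrm{Bin}(K-j-1,p)<\ell],$$

and let $a_m=a(c_m)$. Then $0\le a_m\le a(0)\le1$. The recursion $\Phi_j(v)=p\Phi_{j+1}(v+1)+(1-p)\Phi_{j+1}(v)$ gives

$$\Phi_{j+1}(v+b)=\Phi_j(v)+(b-p)a(v)\qquad(b\in\{0,1\}).$$

Substituting into (2),

$$S(J+x)=S(J)+\Delta+gp\,a(0)+\sum_m(x_m-p)a_m.\tag{5}$$

Let $Y=\sum_{m\notin D}a_mx_m$, and let $\bar Y$ be its mean over the assignment with the weights $a_m$ held fixed. Put $\pi_m=q/(M-|D|)$ for $m\notin D$ and $\pi_m=0$ for $m\in D$. Then $\pi_m\le p$ and $\sum_m(p-\pi_m)=Mp-q=gp$. Hence

$$\bar Y\ge\sum_m\pi_ma_m\ge p\sum_ma_m-gp\,a(0).$$

Since $S(J)\ge0$ and $a_mx_m\ge0$ for $m\in D$, equation (5) yields

$$S(J+x)\ge\Delta+Y-\bar Y.$$

For fixed weights, Hoeffding's inequality bounds the probability of the event $Y\le\bar Y-\Delta$ by $e^{-2\Delta^2/M}\le e^{-\gamma^2M/2}$.

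This event depends on $J$ only through the honest coordinates of its entries. Whatever $D$ reports, a ledger entry comes from a non-root ball with more than $M/2-f>M/6$ honest reports. Each earlier example has at most five such balls per depth, and they are determined by its honest reports. So at most $(5L(t-1)+1)^k\le(5Lt)^k$ events cover every $J$ under every attack. Outside their union, $B$ is admissible. □

Lists below may contain repeated vectors, which count as different entries.

**Lemma 2 (Halving).** *Let $\eta>0$. Every list of $2^r$ vectors in $[0,1]^N$ has a nonempty sublist of size at least $2^{r-4/\eta^2}$ whose mean $\mu$ satisfies*

$$\mathbb E\,|\langle a,x-\mu\rangle|\le\eta N\quad\text{for all }a\in[-1,1]^N,$$

*where $x$ is a uniform entry of the sublist.*

*Proof.* Suppose the current list violates the inequality for some $a$, and put $\xi=\langle a,x-\mu\rangle$. Split the list into equal upper and lower halves by the value of $\xi$. Their means are $\mu+d$ and $\mu-d$ for some $d$. For a median $\nu$ separating the halves, $\mathbb E|\xi-\nu|=\langle a,d\rangle$. Since $\mathbb E\xi=0$, we have $|\nu|\le\mathbb E|\xi-\nu|$. Therefore

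$$\eta N<\mathbb E|\xi|\le2\langle a,d\rangle\le2\sqrt N\,\|d\|_2.$$

The mean of one half has squared norm at least $\|\mu\|_2^2+\|d\|_2^2>\|\mu\|_2^2+\eta^2N/4$. Pass to that half and repeat. Squared norms lie in $[0,N]$, so there are fewer than $4/\eta^2$ steps. □

**Lemma 3 (One set refutes $K$ supports).** *Let $\gamma$ and $R$ be as in Theorem 2. Take a list of $R$ vectors in $\{0,1\}^N$, each with at most $q=q_k-\gamma M$ ones. It has $K$ different entries $x^1,\dots,x^K$ for which a single set $Z\subseteq[N]$ of size $f$ satisfies*

$$\sum_{m\notin Z}x^i_m\le\frac{M-f}2\qquad(i=1,\dots,K).$$

*Proof.* Each vector has at most $(M+f)/2$ ones, so it satisfies the inequality for some set of size $f$. If $M<8K/\gamma$, then $R\ge K2^M$ and $K$ entries share a set. Assume from now on that $M\ge8K/\gamma$.

*Step 1: an independent model.* Apply Lemma 2 with $\eta=\gamma/(16K^2)$. It gives a sublist of size at least $2^{2K}\ge K^2$, whose mean $\mu$ has $\sum_m\mu_m\le q$. Let $X_m\sim\mathrm{Bin}(K,\mu_m)$.

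Choose $\ell\in\{0,\dots,K\}$ with $\sum_m\Pr[X_m>\ell]\le f\le\sum_m\Pr[X_m\ge\ell]$. Define $\zeta$ to be $0$ below $\ell$ and $1$ above $\ell$, and choose $\zeta(\ell)\in[0,1]$ so that $\sum_m\mathbb E\zeta(X_m)=f$. For every integer $c$,

$$(1-\zeta(c))\,c=\min(c,\ell)-\ell\zeta(c).\tag{6}$$

By (4), the map $p\mapsto\mathbb E\min(\mathrm{Bin}(K,p),\ell)$ is nondecreasing and concave. Jensen's inequality gives

$$\sum_m\mathbb E[(1-\zeta(X_m))X_m]=\sum_m\mathbb E\min(X_m,\ell)-f\ell\le KW_k(q).\tag{7}$$

*Step 2: transfer to the list.* Draw $x^1,\dots,x^K$ independently and uniformly from the sublist. Define

$$z_m=\zeta\Big(\sum_ix^i_m\Big),\qquad F_0=\sum_mz_m,\qquad F_i=\sum_m(1-z_m)x^i_m\quad(1\le i\le K).$$

Each $F_i$ has the form $\sum_mP_i(x^1_m,\dots,x^K_m)$, where $P_i$ is multilinear and maps $[0,1]^K$ into $[0,1]$. Let $\bar F_i$ be its value when all $K$ arguments are $\mu$. This is its expectation under independent Bernoulli$(\mu_m)$ coordinates. Thus $\bar F_0=f$, and symmetry, (7) and Lemma 1 give

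$$\bar F_i\le W_k(q)\le\frac{M-f}2-\frac{\gamma M}2\qquad(1\le i\le K).$$

Replace the arguments by $\mu$ one at a time. Replacing $x^j$ changes $F_i$ by $\langle a,x^j-\mu\rangle$, where $a\in[-1,1]^N$ is independent of $x^j$. By Lemma 2,

$$\mathbb E\sum_{i=0}^K|F_i-\bar F_i|\le(K+1)K\eta N\le\frac{\gamma M}8.$$

This sum exceeds $\gamma M/4$ with probability at most $1/2$. Two draws select the same entry with probability at most $\binom K2/K^2<1/2$. We can therefore fix $K$ different entries for which the sum is at most $\gamma M/4$.

*Step 3: rounding.* With these entries fixed, $F_0,\dots,F_K$ are affine functions of $z$. The points of $[0,1]^N$ giving the same $K+1$ values form a nonempty polytope. A vertex of it has at most $K+1$ fractional coordinates. Let $Z$ be the set of coordinates where that vertex equals $1$. Then $|Z|\le F_0$ and $\sum_{m\notin Z}x^i_m\le F_i+K+1$.

Bring $Z$ to size $f$, either by adding elements or by deleting at most $|F_0-f|$ of them. For each $i$, we now have

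$$\sum_{m\notin Z}x^i_m\le F_i+|F_0-f|+K+1\le\frac{M-f}2-\frac{\gamma M}4+K+1\le\frac{M-f}2.\qquad\square$$

**Proof of Theorem 2.** For each example counted in the theorem, choose a resolved ball $B_t$ with at most $q_k-\gamma M$ honest reports. It is not the root, since $q_k<N$. If $B_t$ lacks a strict majority outside a set $Z$, then $t$ is an exception for $Z$, because $A_t\subseteq B_t$.

If $B_t$ lies in the top-level ball used by the attack, it has at most $N/2$ honest reports. Then $t$ is an exception for $D$, so there are at most $k$ such examples.

Every other $B_t$ contains no corrupted report. If there were $R$ of these, apply Lemma 3 to their supports restricted to the honest sources. It gives a set $Z$ of size $f$ such that $K$ of the balls hold at most half of the $M-f$ reports outside $Z$. These are $k+1$ exceptions for $Z$, a contradiction. □

**Proof of Theorem 3.** We can write

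$$W_k(q)=\max_{0\le\lambda\le1}\{N\mathbb E\min(X/K,\lambda)-f\lambda\},$$

because the expression is linear between multiples of $1/K$. The mean of $K+1$ trials is the average of its leave-one-out means. Concavity of $\min(\cdot,\lambda)$ then gives $W_{k+1}\ge W_k$, and hence $q_{k+1}\le q_k$.

(i) At $q=q_0$, the choice $\ell=K$ gives the value $q_0-f=(M-f)/2$. So $q_k=q_0$ exactly when $\ell=K$ is a maximizer there. By (3), this means $N(q_0/N)^K\ge f$.

(ii) For $g=f$, put $p=q_0/N=\frac12+f/N$. The condition in (i) becomes $p-p^K\le\frac12$. For $K\le4$ it always holds, since

$$p-p^K\le p-p^4\le\tfrac34\cdot4^{-1/3}<\tfrac12.$$

The range $M/20\le f\le M/5$ corresponds to $21/38\le p\le3/4$. We have $(21/38)^5<1/19$ and $(3/4)^5<1/4$. So $p-p^5>\frac12$ at both endpoints, and by concavity throughout the interval.

(iii) Let $\alpha=f/N$ and $X\sim\mathrm{Bin}(K,q_k/N)$, and take $\ell$ satisfying (3). Let $\zeta$ be $0$ below $\ell$ and $1$ above it, with $\zeta(\ell)\in[0,1]$ chosen so that $\mathbb E\zeta(X)=\alpha$. By (6),

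$$(1-\alpha)q_\infty=W_k(q_k)=(1-\alpha)q_k-\frac NK\operatorname{Cov}(\zeta(X),X).\tag{8}$$

By Cauchy–Schwarz, the covariance is at most $\frac12\sqrt{\alpha(1-\alpha)K}$. As $\alpha<\frac12$, this gives $q_k-q_\infty\le\sqrt{fN/(2K)}$.

In particular $q_k/N\to q_\infty/N\in(0,1)$. The standardized $X$ therefore converges to a standard normal, and it is uniformly integrable because its variance is one. The ratio $\operatorname{Cov}(\zeta(X),X)/\sqrt{\operatorname{Var}X}$ is the integral of its quantile function over $[1-\alpha,1]$. This tends to $\int_z^\infty u\varphi(u)\,du=\varphi(z)$. Substituting $\operatorname{Var}X=Kq_k(N-q_k)/N^2$ into (8) gives the limit. □

**Proof of Proposition 1.** (i) Choose one such resolved ball per example. As in the proof of Theorem 2, all but at most $k$ of them contain no corrupted report. Let $Z$ be a uniform set of $f$ honest sources. For each remaining ball, the expected number of its reports outside $Z$ is at most

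$$(q_\infty-\gamma M)(1-f/N)\le\frac{M-f}2-\frac{\gamma M}2.$$

Apply Hoeffding's inequality to the $f$ deleted reports. The ball retains a strict majority with probability at most $e^{-\gamma^2M^2/(2f)}\le e^{-\gamma^2M}$. Each remaining example is thus an exception for $Z$ with probability at least $1-e^{-\gamma^2M}$, while the expected number of exceptions is at most $k$.

(ii) For each profile $s$, fix a set $Z(s)$ of at most $f$ sources with $C(s|_{[M]\setminus Z(s)})=Q_f(s)$. An output that does not contain $Q_f(s_t)$ is an exception for $Z(s_t)$. Each set is charged at most $k$ times, and equal profiles charge the same set. □
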